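\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
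\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A necessary and sufficient replacement for boundedness in the intrinsic stability of convex Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex empirical risk minimization (ERM) is stable under Mosco perturbations when its minimizers stay bounded, a hypothesis that excludes flat directions and minimization at infinity. We determine exactly how far this hypothesis can be relaxed. Call a subset of a Hilbert space \emph{thin} if all its orthogonal projections are asymptotically compact. For nonnegative convex losses with finite risk, thinness of the near-minimizers gives convergence of the minimal values, and upper semicontinuity of the solutions modulo a canonical subspace, even if no minimizer exists. On every set that is not thin, convergence fails already for least squares with bounded data. In finite dimension, no hypothesis on the minimizers remains. For independent samples and arbitrary, possibly nonconvex, classes, we also identify the almost sure limit of the minimal value and show that the training losses of near-minimizers approach a compact subset of $L^1$.
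\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) associates with a dataset $\Dcal$ a loss functional $\Lcal_{\Dcal}$ on a Hilbert space $\Hcal$, its minimal value $m(\Dcal)$, and its solution set $S(\Dcal)$. Bounja, Laayouni and Sakat \citep[Theorem~1]{BLS} prove the following stability theorem. If proper, convex, lower semicontinuous losses $\Lcal_{\Dcal_n}$ Mosco-converge to $\Lcal_{\Dcal}$, all these losses have minimizers, and the sets $S(\Dcal_n)$ eventually lie in one ball, then $S$ is Painlev\'e--Kuratowski upper semicontinuous (PK-u.s.c.) along the sequence and $m(\Dcal_n)\to m(\Dcal)$. Many basic problems violate the hypotheses on the minimizers. Least squares with dependent features has an affine solution set. Logistic regression on separated data has no solution, and the same can happen in a kernel method with unpenalized terms. We find the exact condition that can take the place of boundedness.

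In variational analysis, convergence of infima is usually obtained from compactness, equi-coercivity or well-posedness of the limit \citep{attouch,dalmaso,beer}. Recent perturbed versions of Berge's theorem likewise use eventual boundedness \citep{CFL}. For epi-convergent functions on $\R^d$ whose limit has a finite infimum, the infima converge exactly when, for each $\varepsilon>0$, one compact set eventually contains $\varepsilon$-minimizers \citep[Theorem~7.31]{RW}; this criterion does not say which learning problems have that property. Sampled losses are known to epi-converge or Mosco-converge under mild conditions \citep{kingwets,artsteinwets,korfwets}, but the standard consistency theorem for convex problems still asks for a nonempty bounded solution set \citep[Theorem~5.4]{SDR}. The characterizations of Vapnik and Chervonenkis \citep{vapnik} and of Talagrand \citep{talagrand} concern uniform laws of large numbers, which can fail for least squares on the real line. The closest result without boundedness that we know is due to Telgarsky, Dud\'ik and Schapire \citep{TDS}. They treat finite-dimensional linear classification with convex margin losses when no minimizer exists, and obtain rates in that setting.

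We use the fact that an empirical risk is an average of nonnegative terms. The results are the following.
\begin{enumerate}[label=(\roman*),leftmargin=22pt,itemsep=1pt]
\item \emph{The exact replacement for boundedness.} Theorem~\ref{thm:main} contains \citep[Theorem~1]{BLS}, drops existence of minimizers, and replaces boundedness by thinness in the variables that are perturbed only through the data distribution. It also shows that no larger class of sets can be allowed. In particular, every finite-dimensional convex ERM problem with nonnegative loss and finite risk has consistent minimal values (Corollary~\ref{cor:sampling}).
\item \emph{The exact limit for each problem.} Without convexity or thinness, Theorem~\ref{thm:limit} identifies the limit of the minimal empirical risk under independent sampling. It gives a necessary and sufficient condition for consistency of the minimal values, and a strong stability statement for the training losses.
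\item \emph{All stabilizing regularizers.} A nonnegative convex regularizer makes the minimal values consistent for every loss and distribution if and only if its sublevel sets are thin (Proposition~\ref{prop:reg}).
\end{enumerate}

\section{Variational setting}

Let $\Hcal$ be a real separable Hilbert space, and let $\Pi_W$ denote the orthogonal projection onto a closed subspace $W$. As in \citep{BLS}, a functional is \emph{admissible} if it is proper, convex and lower semicontinuous (l.s.c.).

To treat abstract perturbations and perturbations of the data distribution together, fix an orthogonal decomposition $\Hcal=\Hcal_0\oplus\Hcal_1$ and write $f=f^0+f^1$. A dataset is a pair $\Dcal=(\Gcal,P)$, where $\Gcal$ is admissible on $\Hcal_0$ and $P$ is a probability measure on a measurable space $\Zcal$. Its loss is
\begin{equation}\label{eq:loss}
\Lcal_{\Dcal}(f)=\Gcal(f^0)+\Fcal(f^1)+\int\ell(z,f)\,dP(z).
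\end{equation}
The \emph{abstract case} $\Hcal_1=\{0\}$, $\Fcal=\ell=0$ is the setting of \citep{BLS}. The \emph{empirical case} $\Hcal_0=\{0\}$, $\Gcal=0$ is ERM with a fixed regularizer or constraint $\Fcal$.

We fix a limit dataset $\Dcal=(\Gcal,P)$ and datasets $\Dcal_n=(\Gcal_n,P_n)$. We write $\Lcal,\Lcal_n$ for their losses, $m,m_n$ for the infima, and $S(\Dcal)=\argmin\Lcal$, which may be empty.

\begin{assumption}\label{ass:basic}
The regularizer $\Fcal:\Hcal_1\to[0,+\infty]$ is admissible. The loss $\ell:\Zcal\times\Hcal\to[0,+\infty)$ is measurable in $z$, and convex and continuous in $f$. Moreover $\int\ell(z,f)\,dP(z)<\infty$ for every $f\in\Hcal$.
\end{assumption}

A sequence $(f_n)$ consists of \emph{near-minimizers} if $\Lcal_n(f_n)\le m_n+\varepsilon_n$ with $\varepsilon_n\to0$. In the empirical case such sequences always exist.

\begin{definition}[Thin set]\label{def:thin}
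A set $K\subset\Hcal$ is \emph{thin} if, for every closed subspace $W$ and every sequence $f_k\in K$ with $\|\Pi_Wf_k\|\to\infty$, the vectors $\Pi_Wf_k/\|\Pi_Wf_k\|$ have a norm-convergent subsequence.
\end{definition}

The condition for $W=\Hcal$ alone is the classical notion of asymptotic compactness \citep{zalinescu}; see also \citep{MM}. Here it is required of every projection.

\begin{proposition}[Examples of thin sets]\label{prop:examples}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item A set within bounded distance of a finite-dimensional subspace is thin. In particular, bounded sets and finite-dimensional sets are thin.
\item If $(e_j)_{j\ge1}$ is an orthonormal basis of $\Hcal$, the closed convex set
\[
K=\Big\{\sum_j\xi_je_j\in\Hcal:\ \xi_j\ge\sum_{i>j}\xi_i^2\ \text{ for all }j\Big\}
\]
is thin, but is not within bounded distance of any proper closed subspace.
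\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $E$ is the subspace, the distance from the normalized vectors in Definition~\ref{def:thin} to the finite-dimensional space $\Pi_WE$ tends to zero.

(ii) Let $W\ne\{0\}$, and let $j$ be the first index with $w:=\Pi_We_j\neq0$. For $f\in K$ we have $\|\Pi_Wf-\xi_jw\|\le\sqrt{\xi_j}$. Along a sequence in $K$, therefore, $\|\Pi_Wf\|\to\infty$ exactly when $\xi_j\to\infty$, and then the normalized vectors tend to $w/\|w\|$. So $K$ is thin. The coordinate $\xi_j$ is unbounded on $K$: set $\xi_i=0$ for $i>j$, choose any $\xi_j\ge0$, and then choose $\xi_{j-1},\dots,\xi_1$ large enough in turn. Hence $\dist(\cdot,W^\perp)$ is unbounded on $K$.
\end{proof}

\begin{definition}[Reduction and recession]
Let $\phi$ be convex and $U$ a closed subspace. The \emph{reduction} $\phi^U$ is the l.s.c.\ hull of $f\mapsto\inf_{v\in U}\phi(f+v)$. A vector $u$ is a \emph{recession direction} of $\phi$ if $\phi(f+tu)\le\phi(f)$ for all $f$ and all $t\ge0$.
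\end{definition}

The reduction is convex and has the same infimum as $\phi$. It is the largest l.s.c.\ minorant of $\phi$ that is invariant under translation by $U$. We write $\ell^U(z,\cdot)$ for the reduction of $\ell(z,\cdot)$. For admissible $\phi$ we will use the standard implication
\begin{equation}\label{eq:rec}
\liminf_{t\to\infty}\phi(a+tu)<+\infty\ \text{ for some }a
\quad\Longrightarrow\quad u\text{ is a recession direction of }\phi.
\end{equation}
It follows from convexity and lower semicontinuity, since $(1-s/t)f+(s/t)(a+tu)\to f+su$ as $t\to\infty$.

\section{Failure modes without boundedness or thinness}

For abstract perturbations, no unbounded set can replace the ball. The example is \citep[Proposition~1]{BLS}, placed in a prescribed set.

\begin{proposition}[Abstract perturbations on an unbounded set]\label{prop:abstract}
Let $K\subset\Hcal_0$ be unbounded. There are convex quadratic functions $\Gcal_n\ge0$ that converge to the constant $1$ uniformly on bounded sets, each of which vanishes at a point of $K$.
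\end{proposition}

\begin{proof}
Take nonzero $f_n\in K$ with $\|f_n\|\to\infty$ and put $\Gcal_n(f)=(1-\langle f_n,f\rangle/\|f_n\|^2)^2$.
\end{proof}

When only the weights of the observations change, the obstruction is the failure of thinness.

\begin{proposition}[Least squares on a set that is not thin]\label{prop:ls}
Suppose that $K\subset\Hcal$ is not thin. There is a probability measure $P$ on a countable set $\Zcal\subset\{x\in\Hcal:\|x\|\le1\}\times\{0,1\}$ such that the loss $\ell((x,y),f)=(\langle x,f\rangle-y)^2$ has the following properties:
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item $\int\ell(z,f)\,dP(z)\ge1/4$ for every $f\in\Hcal$;
\item for every finite subset of $\Zcal$, some $f\in K$ has zero loss on that subset.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $W$ and $f_k\in K$ such that $r_k:=\|\Pi_Wf_k\|\to\infty$ and $u_k:=\Pi_Wf_k/r_k$ has no norm-convergent subsequence. After extraction, $u_k\rightharpoonup u\in W$, and necessarily $\|u\|<1$. For $W'=W\cap u^\perp$ we have $\Pi_{W'}u_k\rightharpoonup0$ and $\|\Pi_{W'}u_k\|^2\to1-\|u\|^2>0$. Replacing $W$ by $W'$, we may thus assume $u_k\rightharpoonup0$. A further extraction gives
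\[
r_k\ge4^k\quad(k\ge1),\qquad \sum_{(j,k):\,j\ne k}\langle u_j,u_k\rangle^2\le\frac14 .
\]
By the Cauchy--Schwarz inequality, $\|\sum_j\alpha_ju_j\|^2\ge\frac12\sum_j\alpha_j^2$ for finitely supported $\alpha$. The linear form $\sum_j\alpha_ju_j\mapsto\alpha_k$ is therefore represented by some $w_k\in W$ with $\|w_k\|\le\sqrt2$. The vectors $x_k=w_k/r_k$ satisfy
\[
\langle x_j,f_k\rangle=\delta_{jk},\qquad\|x_k\|\le\sqrt2\cdot4^{-k}.
\]
Let $P$ give mass $1/2$ to $z_0=(\sum_{k\ge1}x_k,1)$ and mass $2^{-k-1}$ to $z_k=(2^kx_k,0)$ for $k\ge1$. All features have norm at most $1$. By Jensen's inequality,
\[
\Big(\int\ell(z,f)\,dP\Big)^{1/2}\ge\frac12\Big|1-\sum_k\langle x_k,f\rangle\Big|+\frac12\sum_k|\langle x_k,f\rangle|\ge\frac12 ,
\]
which is (i). For (ii), note that $f_k$ has zero loss at every point of $\Zcal$ except $z_k$.
\end{proof}

Since $\Zcal$ is countable here, the empirical measures of an independent sample converge to $P$ in total variation almost surely. The empirical losses then converge uniformly on bounded sets, and yet $m_n=0$ while $m\ge1/4$.

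\begin{remark}[The role of Assumption~\ref{ass:basic}]
Neither nonnegativity nor finiteness of the risk can be omitted, even in finite dimension. If $\ell(z,f)=zf$ on $\R$ and $z=\pm1$ with equal probability, then $m=0$, while $m_n=-\infty$ for samples of odd size. On $\R^2$, let $\ell(k,(s,t))=|t|+2^k(1-t-s/k)_+$ and $P(\{k\})=2^{-k}$ for $k\ge1$. The risk is infinite for $t<1$, and $m=1$. Every finite sample has zero loss at $(s,0)$ for large $s$.
\end{remark}

\section{Stability via reduction along escape directions}

We first remove the directions along which a minimizing sequence can escape. Removing one recession direction may create another, so the operation has to be repeated, possibly infinitely often. Iterated reductions of a convex function on $\R^d$ are studied in \citep{astral}. The point of the next lemma is that the full reduction commutes with integration over the data.

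\begin{lemma}[Escape space]\label{lem:escape}
Under Assumption~\ref{ass:basic}, there is a smallest closed subspace $V\subset\Hcal_1$ that contains every recession direction of $\Lcal^V$ lying in $\Hcal_1$. It satisfies
\begin{equation}\label{eq:split}
\Lcal^V(f)=\Gcal(f^0)+\Fcal^V(f^1)+\int\ell^V(z,f)\,dP(z)\qquad\text{for all }f\in\Hcal.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a criterion for \eqref{eq:split}.} Let $U\subset\Hcal_1$ be a closed subspace. The function $f\mapsto\inf_{v\in U}\ell(z,f+v)$ is convex and lies between $0$ and $\ell(z,\cdot)$. It is therefore continuous, and equals $\ell^U(z,\cdot)$. It is measurable in $z$, because the infimum may be taken over a countable dense subset of $U$. The function $\Psi_U:=\int\ell^U(z,\cdot)\,dP$ is convex, finite, and l.s.c.\ by Fatou's lemma; hence it is continuous. Put
\[
\Lambda_U(f)=\Gcal(f^0)+\Fcal^U(f^1)+\Psi_U(f).
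\]
This is an l.s.c.\ $U$-invariant minorant of $\Lcal$, so $\Lambda_U\le\Lcal^U$. Call $U$ \emph{split} if equality holds. We claim that $U$ is split if and only if
\begin{equation}\label{eq:crit}
\Lcal^U(f)\le\Gcal(f^0)+\Fcal(f^1)+\Psi_U(f)\qquad\text{for all }f.
\end{equation}
Necessity follows from $\Fcal^U\le\Fcal$. Conversely, assume \eqref{eq:crit} and fix $f^0\in\dom\Gcal$. Then $f^1\mapsto\Lcal^U(f)-\Gcal(f^0)-\Psi_U(f)$ is an l.s.c.\ $U$-invariant minorant of $\Fcal$, so it is at most $\Fcal^U$. For other $f^0$ we have $\Lambda_U(f)=+\infty$. Thus $\Lcal^U\le\Lambda_U$.

\emph{Step 2: a maximal split subspace.} Call a closed subspace $W\subset\Hcal_1$ \emph{saturated} if it contains every recession direction of $\Lcal^W$ lying in $\Hcal_1$. The space $\Hcal_1$ is saturated. Let $V$ be the intersection of all saturated subspaces, and consider the split subspaces contained in $V$. One of them is $\{0\}$.

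Let $U$ be the closure of the union of a nonempty chain of such subspaces. By separability, the chain contains a nondecreasing sequence $(U_k)$ whose union is dense in $U$. Continuity of $\ell(z,\cdot)$ gives $\ell^{U_k}\downarrow\ell^U$ pointwise, and dominated convergence gives $\Psi_{U_k}\to\Psi_U$ pointwise. Since $\Lcal^U\le\Lcal^{U_k}$, inequality \eqref{eq:crit} passes from $U_k$ to $U$. By Zorn's lemma, there is a maximal split subspace of $V$, which we denote by $U$ from now on.

\emph{Step 3: $U$ is saturated.} Let $u\in\Hcal_1$ be a recession direction of $\Lcal^U$. If $W$ is saturated, then $W\supset U$, and for $t\ge0$
\[
\Lcal^W(\cdot+tu)\le\Lcal^U(\cdot+tu)\le\Lcal^U\le\Lcal .
\]
The left side is l.s.c.\ and $W$-invariant, so it is at most $\Lcal^W$. Hence $u$ is a recession direction of $\Lcal^W$, and $u\in W$. It follows that the closed subspace $U'=U+\R u$ is contained in $V$.

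Fix $a\in\dom\Lcal$. We have $\Lambda_U(a+tu)\le\Lcal(a)$ for $t\ge0$. Since $\Fcal^U(a^1+tu)$ and $\Psi_U(a+tu)$ are nonnegative, each is at most $\Lcal(a)-\Gcal(a^0)$. By Fatou's lemma, $\liminf_{k\to\infty}\ell^U(z,a+ku)<\infty$ for $P$-almost every $z$. By \eqref{eq:rec}, $u$ is a recession direction of $\Fcal^U$ and of $\ell^U(z,\cdot)$ for almost every $z$. For such $z$ and every $f$, we have $\ell^U(z,f+tu)\downarrow\ell^{U'}(z,f)$ as $t\to\infty$. Moreover, for $t\ge0$,
\[
\Lcal^{U'}(f)\le\Lcal^U(f+tu)=\Lambda_U(f+tu)\le\Gcal(f^0)+\Fcal(f^1)+\Psi_U(f+tu).
\]
Letting $t\to\infty$ and using dominated convergence gives \eqref{eq:crit} for $U'$. By maximality, $u\in U$. So $U$ is saturated, which forces $U=V$. Thus $V$ is both saturated and split.
\end{proof}

We call $V$ the \emph{escape space} of $\Dcal$, and set
\[
Q=\Pi_{V^\perp},\qquad \overline S(\Dcal)=V^\perp\cap\argmin\Lcal^V .
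\]
By the definition of $\Lcal^V$, the set $\overline S(\Dcal)$ consists of the norm limits of the sequences $(Qa_k)$ with $\Lcal(a_k)\to m$. It contains $Q\,S(\Dcal)$. If $S(\Dcal)$ is nonempty and bounded, then $\Lcal$ has no nonzero recession direction, so $V=\{0\}$ and $\overline S(\Dcal)=S(\Dcal)$.

The next lemma applies to the reduced loss the localization argument familiar from epigraphical laws of large numbers \citep{artsteinwets,korfwets}.

\begin{lemma}[Lower limits of the data term]\label{lem:liminf}
Under Assumption~\ref{ass:basic}, there is a countable family $\Ecal$ of measurable subsets of $\Zcal$, depending only on $\ell$ and $V$, with the following property. If $P_n(E)\to P(E)$ for all $E\in\Ecal$ and $g_n\rightharpoonup g$, then for $U=\{0\}$ and for $U=V$,
\[
\int\ell^U(z,g)\,dP\le\liminf_{n\to\infty}\int\ell^U(z,g_n)\,dP_n .
\]
\end{lemma}

\begin{proof}
For each integer $R\ge1$, the closed ball $B(0,R)$ is compact and metrizable in the weak topology; fix a countable base of nonempty sets for it. For $O$ in one of these bases, let $\theta_O(z)=\inf_{f\in O}\ell^U(z,f)$. This function is measurable, since the infimum may be taken over a countable norm-dense subset of $O$. Let $\Ecal$ consist of the sets $\{\theta_O>q\}$, for both choices of $U$, all $O$, and all rational $q$.

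For $t\ge0$ we have $\liminf_nP_n(\theta_O>t)\ge\sup_{q>t}P(\theta_O>q)=P(\theta_O>t)$. Integration in $t$ and Fatou's lemma give $\liminf_n\int\theta_O\,dP_n\ge\int\theta_O\,dP$. Now choose a ball containing $g$ and all $g_n$, and decreasing basic sets $O_j$ that form a neighborhood base at $g$ in this ball. Each $O_j$ contains $g_n$ for large $n$, so
\[
\liminf_n\int\ell^U(z,g_n)\,dP_n\ge\int\theta_{O_j}\,dP .
\]
Since $\ell^U(z,\cdot)$ is weakly l.s.c., $\theta_{O_j}(z)\uparrow\ell^U(z,g)$. Monotone convergence completes the proof.
\end{proof}

\begin{assumption}[Convergence of datasets]\label{ass:conv}
\leavevmode
\begin{enumerate}[label=(M\arabic*),leftmargin=32pt]
\item\label{M1} If $g_n\rightharpoonup g$ in $\Hcal_0$, then $\Gcal(g)\le\liminf_n\Gcal_n(g_n)$.
\item\label{M2} For every $a\in\Hcal$ there are $a_n\to a$ with $\limsup_n\Lcal_n(a_n)\le\Lcal(a)$.
\item\label{M3} $P_n(E)\to P(E)$ for every $E\in\Ecal$.
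\end{enumerate}
\end{assumption}

In the abstract case this is exactly Mosco convergence. In the empirical case it holds whenever $P_n\to P$ setwise and $\Lcal_n\to\Lcal$ pointwise, and Corollary~\ref{cor:sampling} shows that it is automatic under sampling. The three conditions pass to subsequences; for \ref{M1}, fill in the missing terms with $g$.

\begin{theorem}[Stability on thin sets]\label{thm:main}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:conv} hold, and let $(f_n)$ be near-minimizers.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item Every weak subsequential limit of $(f_n)$ lies in $S(\Dcal)$. In particular, $S$ is PK-u.s.c.\ along $(\Dcal_n)$, that is, $\limsup_nS(\Dcal_n)\subset S(\Dcal)$.
\item Suppose that $\{f_n^0\}$ is bounded and $\{f_n^1\}$ is thin. Then $m$ is finite and $m_n\to m$. Moreover, $(Qf_n)$ is bounded and all its weak subsequential limits lie in $\overline S(\Dcal)$, which is therefore nonempty.
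\item The hypothesis in (b) is optimal. Let $K_0\subset\Hcal_0$ and $K_1\subset\Hcal_1$ be nonempty. The existence of near-minimizers in $K_0+K_1$ implies $m_n\to m$, for all problems satisfying Assumptions~\ref{ass:basic} and~\ref{ass:conv}, if and only if $K_0$ is bounded and $K_1$ is thin.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Lcal$ is proper, \ref{M2} gives
\begin{equation}\label{eq:limsup}
\limsup_nm_n\le m<+\infty .
\end{equation}

(a) Suppose that $f_n\rightharpoonup f$ along a subsequence. By \ref{M1}, weak lower semicontinuity of $\Fcal$, Lemma~\ref{lem:liminf} with $U=\{0\}$, and \eqref{eq:limsup}, we have $\Lcal(f)\le\liminf_n\Lcal_n(f_n)\le m$ along it. The inclusion follows by applying this to subsequences of $(\Dcal_n)$.

(b) Define
\[
\overline\Lcal_n(f)=\Gcal_n(f^0)+\Fcal^V(f^1)+\int\ell^V(z,f)\,dP_n(z).
\]
This functional is convex, $V$-invariant, and at most $\Lcal_n$. By \ref{M1}, weak lower semicontinuity of $\Fcal^V$, Lemma~\ref{lem:liminf} with $U=V$, and \eqref{eq:split},
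\begin{equation}\label{eq:liminf}
b_n\rightharpoonup b\quad\Longrightarrow\quad\Lcal^V(b)\le\liminf_n\overline\Lcal_n(b_n),
\end{equation}
and the same holds along subsequences. Put $W=\Hcal_1\cap V^\perp$ and $g_n=Qf_n=f_n^0+\Pi_Wf_n^1$. For some constant $C$ and all large $n$,
\begin{equation}\label{eq:gn}
\overline\Lcal_n(g_n)=\overline\Lcal_n(f_n)\le m_n+\varepsilon_n\le C .
\end{equation}

Suppose that $\|g_n\|\to\infty$ along a subsequence. Since $\{f_n^0\}$ is bounded and $\{f_n^1\}$ is thin, a further subsequence satisfies $g_n/\|g_n\|\to u$ for a unit vector $u\in W$. Fix $a\in\dom\Lcal$, a sequence $(a_n)$ as in \ref{M2}, and $t>0$. With $\tau_n=t/\|g_n\|$, we have $(1-\tau_n)a_n+\tau_ng_n\to a+tu$. Convexity, \eqref{eq:liminf} and \eqref{eq:gn} yield
\[
\Lcal^V(a+tu)\le\liminf_n\big[(1-\tau_n)\Lcal_n(a_n)+\tau_nC\big]\le\Lcal(a).
\]
The functional $\Lcal^V$ is admissible by \eqref{eq:split}, so $u$ is one of its recession directions by \eqref{eq:rec}. Lemma~\ref{lem:escape} then gives $u\in V$, which is impossible for a unit vector of $V^\perp$. Hence $(g_n)$ is bounded.

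Along any subsequence with $g_n\rightharpoonup g$, relations \eqref{eq:limsup}, \eqref{eq:liminf} and \eqref{eq:gn} give
\[
m=\inf\Lcal^V\le\Lcal^V(g)\le\liminf_nm_n\le\limsup_nm_n\le m .
\]
Thus $g\in\overline S(\Dcal)$, the value $m=\Lcal^V(g)$ is finite, and $m_n\to m$ along this subsequence. Every subsequence of $(g_n)$ has a weakly convergent subsequence, so $m_n\to m$ along the whole sequence.

(c) Sufficiency is (b). If $K_0$ is unbounded, take $\Fcal=\ell=0$, $\Gcal\equiv1$, and $\Gcal_n$ from Proposition~\ref{prop:abstract}. If $K_1$ is not thin, take $\Gcal_n=\Gcal=0$, $\Fcal=0$, and the loss given by Proposition~\ref{prop:ls} for $K_1$, evaluated at $f^1$. Let $P_n$ be finitely supported measures converging to $P$ in total variation. In both cases the two assumptions hold, with constant sequences in \ref{M2}. There are exact minimizers in $K_0+K_1$, and $m_n=0<m$.
\end{proof}

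In the abstract case $V=\{0\}$, the two lemmas are trivial, and the proof does not use separability. Parts (a) and (b) then give Theorem~1 and Corollary~1 of \citep{BLS}. Part (a) is the classical consequence of Mosco convergence \citep{attouch}; the new content lies in (b) and (c).

\begin{corollary}[Sampled data]\label{cor:sampling}
Consider the empirical case under Assumption~\ref{ass:basic}, and let $P_n$ be the empirical measures of a stationary ergodic sequence with marginal law $P$. Then Assumption~\ref{ass:conv} holds almost surely. If $\dim\Hcal<\infty$, then almost surely
\[
m_n\to m\qquad\text{and}\qquad\dist\big(Qf_n,\overline S(\Dcal)\big)\to0
\]
for every sequence $(f_n)$ of near-minimizers.
\end{corollary}

\begin{proof}
Choose points $a^{(j)}\in\dom\Lcal$ such that the pairs $(a^{(j)},\Lcal(a^{(j)}))$ are dense in the graph of $\Lcal$ over $\dom\Lcal$. By Birkhoff's ergodic theorem, almost surely \ref{M3} holds and $\Lcal_n(a^{(j)})\to\Lcal(a^{(j)})$ for all $j$. A diagonal argument gives \ref{M2} on $\dom\Lcal$, and \ref{M2} is trivial elsewhere. Condition \ref{M1} is trivial. In finite dimension every set is thin and weak convergence is norm convergence, so Theorem~\ref{thm:main}(b) gives the two limits.
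\end{proof}

\section{Exact limits from finite interpolation}

Thinness decides stability for all convex losses at once. We now fix one problem, without convexity, and compute the limit of its minimal values.

In this section $\Zcal$ is a Polish space and $K$ is any nonempty separable metric space, for example any subset of $\Hcal$. The loss $\ell:\Zcal\times K\to[0,\infty)$ is Borel in $z$ and continuous in $f$. A nonnegative regularizer can be included by adding it to $\ell$ and taking its graph as $K$. For a Borel probability measure $\mu$, put $m(\mu)=\inf_{f\in K}\int\ell(z,f)\,d\mu$. We assume only that $m:=m(P)<\infty$. Let $Z_1,Z_2,\dots$ be independent with law $P$, let $P_n$ be their empirical measures, and put $m_n=m(P_n)$.

For $\bz\in\Zcal^k$ and $\bt\in[0,\infty)^k$, set
\[
\varphi_k(\bz,\bt)=\min\Big\{1,\ \inf_{f\in K}\max_{i\le k}\big(\ell(z_i,f)-t_i\big)_+\Big\}.
\]
This function is Borel, since $K$ is separable, and it is $1$-Lipschitz in $\bt$ for the maximum norm.

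\begin{definition}[Interpolable function]\label{def:interp}
A Borel function $h:\Zcal\to[0,\infty)$ is \emph{$\mu$-interpolable} if, for every $k$,
\[
\varphi_k\big(\bz,(h(z_1),\dots,h(z_k))\big)=0\qquad\text{for }\mu^{\otimes k}\text{-almost every }\bz .
\]
Let $m^*$ be the infimum of $\int h\,dP$ over $P$-interpolable $h$, and let $\Sigma\subset L^1(P)$ be the set of those $h$ that attain it.
\end{definition}

Thus $h$ is interpolable if, on almost every finite sample, some hypothesis has losses at most $h$ up to an arbitrarily small error. Each $\ell(\cdot,f)$ is $\mu$-interpolable for every $\mu$, so $m^*\le m$. Approximation on almost every finite sample also underlies the nonfalsifiability theorems in \citep{vapnik} and the criterion of \citep{talagrand}. The proof below uses Young measures in the manner of \citep{balder}.

\begin{lemma}[Compactness of interpolable functions]\label{lem:young}
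There is a countable family $\Ccal$ of compact subsets of the spaces $\Zcal^k$, $k\ge1$, with the following property. Suppose that $\mu_n\to P$ weakly and $\mu_n^{\otimes k}(C)\to P^{\otimes k}(C)$ for every $C\subset\Zcal^k$ in $\Ccal$. Let $g_n$ be $\mu_n$-interpolable, with $\limsup_n\int g_n\,d\mu_n\le m^*$. Then there are $h\in\Sigma$ and a subsequence along which
\begin{equation}\label{eq:strong}
\int|g_n-c|\,d\mu_n\to\int|h-c|\,dP\qquad\text{for every bounded continuous }c:\Zcal\to\R.
\end{equation}
\end{lemma}

\begin{proof}
By Lusin's theorem, for all $k,j\ge1$ there is a compact set $C_{k,j}\subset\Zcal^k$ with $P^{\otimes k}(C_{k,j})>1-1/j$ on which $\varphi_k(\cdot,\bt)$ is continuous for every rational $\bt$. Let $\Ccal$ consist of these sets. By the Lipschitz property, the restriction of $\varphi_k$ to $C_{k,j}\times[0,\infty)^k$ is continuous. By Tietze's theorem, it has a continuous extension $\psi_{k,j}$ to $\Zcal^k\times[0,\infty)^k$ with values in $[0,1]$.

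Let $\pi_n$ be the image of $\mu_n$ under $z\mapsto(z,g_n(z))$. The first marginals converge and the second marginals eventually have bounded means. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\pi$ on $\Zcal\times[0,\infty)$ with first marginal $P$. Then $\pi_n^{\otimes k}\to\pi^{\otimes k}$ weakly. Since $\int\varphi_k\,d\pi_n^{\otimes k}=0$,
\[
\int\varphi_k\,d\pi^{\otimes k}\le\frac1j+\lim_n\int\psi_{k,j}\,d\pi_n^{\otimes k}\le\frac1j+\lim_n\mu_n^{\otimes k}(\Zcal^k\setminus C_{k,j})\le\frac2j .
\]
Hence $\int\varphi_k\,d\pi^{\otimes k}=0$ for every $k$.

Disintegrate $\pi(dz,dt)=P(dz)\pi_z(dt)$, and define the Borel function
\[
h(z)=\min\supp\pi_z=\inf\{q\in\mathbb Q,\ q>0:\ \pi_z([0,q))>0\}.
\]
For $P^{\otimes k}$-almost every $\bz$, the continuous function $\varphi_k(\bz,\cdot)$ vanishes almost everywhere for $\pi_{z_1}\otimes\dots\otimes\pi_{z_k}$. It therefore vanishes on the product of the supports, which contains $(h(z_1),\dots,h(z_k))$. So $h$ is $P$-interpolable, and
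\[
m^*\le\int h\,dP\le\int t\,d\pi\le\liminf_n\int t\,d\pi_n\le\limsup_n\int t\,d\pi_n\le m^* .
\]
Equality holds throughout. Thus $h\in\Sigma$, we have $t=h(z)$ for $\pi$-almost every $(z,t)$, and $\int t\,d\pi_n\to\int t\,d\pi$. Since $|t-c(z)|-t$ is bounded and continuous, \eqref{eq:strong} follows.
\end{proof}

\begin{theorem}[Exact limit and strong stability of the training losses]\label{thm:limit}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item The set $\Sigma$ is nonempty and norm compact in $L^1(P)$.
\item Almost surely $m_n\to m^*$. Hence $m_n\to m$ almost surely if and only if every $P$-interpolable $h$ satisfies $\int h\,dP\ge m$.
\item Let $(h_j)$ be Borel functions forming a dense sequence in $\Sigma$. Almost surely, every sequence $(f_n)$ of near-minimizers satisfies
\[
\lim_{J\to\infty}\ \limsup_{n\to\infty}\ \min_{j\le J}\ \frac1n\sum_{i=1}^n\big|\ell(Z_i,f_n)-h_j(Z_i)\big|=0 .
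\]
\item Conversely, for each $h\in\Sigma$ there are almost surely near-minimizers $(f_n)$ such that $\frac1n\sum_{i\le n}|\ell(Z_i,f_n)-h(Z_i)|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:young} with $\mu_n=P$ to any $P$-interpolable functions $g_n$ with $\int g_n\,dP\to m^*$. Along the resulting subsequence, $\limsup_n\|g_n-h\|_1\le2\|h-c\|_1$ for every bounded continuous $c$. Such functions are dense in $L^1(P)$, so $g_n\to h\in\Sigma$. This proves both claims.

(b) Almost surely $P_n\to P$ weakly. Let $C\subset\Zcal^k$ belong to $\Ccal$. The mean of $P_n^{\otimes k}(C)$ is within $k^2/n$ of $P^{\otimes k}(C)$, and changing one observation changes $P_n^{\otimes k}(C)$ by at most $k/n$. By the bounded differences inequality, a deviation of more than $\delta$ from the mean has probability at most $2\exp(-2n\delta^2/k^2)$. By the Borel--Cantelli lemma, the measures $\mu_n=P_n$ almost surely satisfy the hypotheses of Lemma~\ref{lem:young}.

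Fix $h\in\Sigma$. By Definition~\ref{def:interp}, almost surely there is for every $n$ some $f_n^h\in K$ with
\begin{equation}\label{eq:fit}
\ell(Z_i,f_n^h)\le h(Z_i)+1/n\qquad(i\le n).
\end{equation}
The strong law for $h$ gives $\limsup_nm_n\le m^*$. Lemma~\ref{lem:young} therefore applies to $g_n=\ell(\cdot,f_n)$, for any near-minimizers and along any subsequence. Taking $c=0$ in \eqref{eq:strong} shows that $m_n\to m^*$.

(c) Choose bounded continuous $c_{j,r}$ with $\|h_j-c_{j,r}\|_1\le1/r$. Almost surely $\limsup_n\int|h_j-c_{j,r}|\,dP_n\le1/r$ for all $j$ and $r$. On this event, \eqref{eq:strong} and the triangle inequality imply $\int|g_n-h_j|\,dP_n\to\|h-h_j\|_1$ for every $j$. Every subsequence has a further subsequence satisfying \eqref{eq:strong} for some $h\in\Sigma$. Hence
\[
\limsup_n\min_{j\le J}\int|g_n-h_j|\,dP_n\le\sup_{h\in\Sigma}\min_{j\le J}\|h-h_j\|_1 .
\]
The right side tends to zero as $J\to\infty$, because $\Sigma$ is compact.

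(d) By (b), the points $f_n^h$ in \eqref{eq:fit} are near-minimizers. The identity $|s|=2s_+-s$ gives
\[
\int|\ell(z,f_n^h)-h(z)|\,dP_n\le\frac2n+\int h\,dP_n-m_n\to0 .\qedhere
\]
\end{proof}

PK-u.s.c.\ says nothing about a sequence of minimizers that has no cluster point. Parts (c) and (d) describe all near-minimizers, through their losses, and identify the set of limits exactly. In Proposition~\ref{prop:ls}, for example, $\Sigma=\{0\}$ and $m^*=0<m$.

The same argument gives the worst case over all weakly convergent datasets. Put $\widehat\varphi_k(\bz,\bt)=\liminf_{\bz'\to\bz}\varphi_k(\bz',\bt)$, where $\bz'=\bz$ is allowed. Define $\widehat m$ in the same way as $m^*$, with $\widehat\varphi_k$ in place of $\varphi_k$.

\begin{corollary}[Arbitrary weak perturbations]
The infimum of $\liminf_nm(\mu_n)$ over all weakly convergent sequences $\mu_n\to P$ equals $\widehat m$. In particular, the minimal value is l.s.c.\ at $P$ for weak convergence if and only if $\widehat m=m$.
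\end{corollary}

\begin{proof}
The function $\widehat\varphi_k\le\varphi_k$ is $1$-Lipschitz in $\bt$ and jointly l.s.c. Let $\mu_n\to P$; after extraction we may assume that $m(\mu_n)\to\gamma<\infty$. Form $\pi_n$ and a weak subsequential limit $\pi$ from the losses of near-minimizers, as in the proof of Lemma~\ref{lem:young}. The portmanteau theorem gives $\int\widehat\varphi_k\,d\pi^{\otimes k}=0$. As in that proof, $h(z)=\min\supp\pi_z$ satisfies Definition~\ref{def:interp} for $\widehat\varphi_k$ and $P$, and so $\widehat m\le\int h\,dP\le\gamma$.

Conversely, let $h$ be any integrable function satisfying that definition. Almost surely, for every $n$ there are points $z_{n,i}$ within distance $1/n$ of $Z_i$ and some $f_n\in K$ with $\ell(z_{n,i},f_n)\le h(Z_i)+1/n$ for $i\le n$. The measures $\mu_n=\frac1n\sum_{i\le n}\delta_{z_{n,i}}$ converge weakly to $P$, and $\limsup_nm(\mu_n)\le\int h\,dP$.
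\end{proof}

\section{Thin regularization as a stabilization mechanism}

We return to convex losses in the empirical case. Strongly convex regularizers stabilize ERM \citep[Section~6]{BLS}. For the minimal values, the stabilizing regularizers can now be characterized.

\begin{proposition}[Characterization of stabilizing regularizers]\label{prop:reg}
For an admissible $\Fcal:\Hcal\to[0,+\infty]$, the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=22pt]
\item every sublevel set $\{\Fcal\le c\}$, $c\in\R$, is thin;
\item for every $\ell$ and $P$ satisfying Assumption~\ref{ass:basic}, and every stationary ergodic sample with marginal law $P$, almost surely $m_n\to m$.
\end{enumerate}
In particular, (ii) holds for the indicator of a nonempty closed convex set if and only if that set is thin. For a bounded operator $A$ on $\Hcal$, it holds for $\Fcal(f)=\|Af\|^2$ if and only if $A$ has finite-dimensional kernel and closed range.
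\end{proposition}

\begin{proof}
Assume (i). By Corollary~\ref{cor:sampling} and \eqref{eq:limsup}, near-minimizers almost surely satisfy $\Fcal(f_n)\le\Lcal_n(f_n)\le m+1$ for large $n$. They form a thin set, and Theorem~\ref{thm:main}(b) gives (ii). If $\{\Fcal\le c\}$ is not thin, apply Proposition~\ref{prop:ls} to this set and multiply the loss by $4(c+1)$. Then $m_n\le c$ for every sample, while $m\ge c+1$.

If $A$ has finite-dimensional kernel and closed range, each sublevel set of $\|A\cdot\|^2$ is within bounded distance of $\ker A$, and Proposition~\ref{prop:examples}(i) applies. Otherwise $A$ is not bounded below on any closed subspace of finite codimension. There is then an orthonormal sequence $(e_k)$ with $\|Ae_k\|\le1/k$, and the points $ke_k$ show that $\{\Fcal\le1\}$ is not thin.
\end{proof}

A ridge penalty may thus leave finitely many directions unpenalized, with no identifiability or non-separation condition on them. It cannot leave infinitely many unpenalized and still stabilize every problem.

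\section{Conclusion}

Among conditions on the location of near-minimizers, boundedness is the exact requirement for abstract Mosco perturbations, and thinness is the exact requirement for perturbations of the data distribution as in Assumption~\ref{ass:conv}. On thin sets the minimal values converge, and near-minimizers can escape only along a subspace determined by the limit problem. For a single problem under independent sampling, convex or not, the limit is the least risk of an interpolable function. These results are qualitative. They give no rates and do not bound the population risk of an arbitrary empirical minimizer, and both questions remain to be studied on thin sets.

\end{document}
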